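\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbf R}
\newcommand{\SI}{\mathbf S}
\newcommand{\FF}{\mathbb F}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\matr}{\boldsymbol M}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sos}{\le_{\rm sos}}

\begin{document}

\title{The Exact Penalty Threshold for Tensor Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang, Ma and Zhang proposed two convex models for the leading principal component of a super-symmetric tensor of order $2d$ and dimension $n$: a nuclear norm penalty model and a semidefinite relaxation. They proved that the first approaches the second as the penalty parameter tends to infinity. We ask how large the parameter has to be in the worst case. For tensors of unit Frobenius norm, any parameter above $n^{d-1}$ gives the two models the same solutions. Our main result is that this exponent is optimal to leading order in $d$. For every fixed $d\ge2$ and all large $n$, we construct a unit tensor that the semidefinite relaxation solves exactly, while the penalty model has no rank-one solution for any parameter up to $n^{d-O(d^{0.585})}$. For parameters between $1$ and this bound, all its solutions are orthogonal to the principal component. The construction rests on a sum-of-squares identity obtained from an elliptic quadric over a finite field. For fourth order tensors we determine the worst-case threshold up to a constant factor: for $n\ge13$ it is between $n/8-1$ and $n$ times the spectral norm of the square matricization.
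\end{abstract}

\section{Introduction}

The leading principal component (PC) of a tensor is the direction that accounts for the largest part of the data. For a super-symmetric tensor $\F$ of order $2d$ and dimension $n$, it is a solution of
\begin{equation}\label{pca}
\max\ \F(x,\ldots,x)\quad\mbox{s.t.}\quad \|x\|=1 .
\end{equation}
This problem is NP-hard for $d\ge2$. Jiang, Ma and Zhang~\cite{JMZ} approached it through the square matricization $\matr(\X)$, the $n^d\times n^d$ matrix whose rows are labelled by the first $d$ indices of $\X$ and whose columns are labelled by the last $d$. They showed that a super-symmetric $\X$ has rank one exactly when $\matr(\X)$ does. Put $F=\matr(\F)$, and let $L$ be the space of square matricizations of super-symmetric tensors. Their two convex models are the nuclear norm penalty problem
\begin{equation}\label{nnp}
\max\ \tr(FX)-\rho\|X\|_*\quad\mbox{s.t.}\quad \tr(X)=1,\ X\in L,
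\end{equation}
with a parameter $\rho>0$, and the semidefinite programming (SDP) relaxation
\begin{equation}\label{sdr}
\max\ \tr(FX)\quad\mbox{s.t.}\quad \tr(X)=1,\ X\in L,\ X\succeq0 .
\end{equation}
A rank-one optimal solution of either model solves \eqref{pca}. In the experiments of~\cite{JMZ}, the two models returned the same solutions with $\rho=10$.

The theoretical link between them is Theorem~4.1 of~\cite{JMZ}. Let $v=v(\F)$ be the spectral norm of $F$, and let $r(X)$ be the absolute value of the sum of the negative eigenvalues of $X$. That theorem states that an optimal solution $X$ of \eqref{nnp} satisfies
\begin{equation}\label{jmz}
2(\rho-v)\,r(X)\le v-\max_i\F_{i\cdots i},
\end{equation}
and deduces that $\tr(FX)$ tends to the value of \eqref{sdr} as $\rho\to\infty$. The dimension does not appear in \eqref{jmz}. One may therefore hope that the two models already agree when $\rho$ is a moderate multiple of the size of the data.

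We show how far this hope can be realized. There is a finite threshold $\rho^*(\F)$ above which the models have the same optimal solutions, and below which \eqref{nnp} has no rank-one optimal solution. For every fixed $d\ge2$ and all large $n$ we prove
\begin{equation}\label{summary}
c_d\,n^{d-\delta_d-1/2}\ \le\ \sup_{\F\ne0}\frac{\rho^*(\F)}{\|\F\|_F}\ \le\ \sup_{\F\ne0}\frac{\rho^*(\F)}{v(\F)}\ \le\ n^{d-1},
\end{equation}
where $c_d>0$ and $\delta_d<3d^{0.585}$ is given explicitly in \eqref{delta}. For $d=4,8,16$ the exponents on the left are $2$, $5.25$ and $12.125$, against $3$, $7$ and $15$ on the right. For $d=2$ and $n\ge 13$, a separate example shows that the second supremum is at least $n/8-1$. This example also shows that \eqref{jmz}, as a dimension-free estimate, is sharp up to a constant factor.

The lower bounds hold on nonempty open sets of tensors for which \eqref{sdr} has a unique optimal solution, of rank one. Thus the failure is caused by the penalty, and sufficiently small perturbations of the data do not remove it. Our results concern the worst case only, and for $d\ge3$ we do not determine the exact exponent.

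Much of the later work concerns the distance between a relaxation and problem \eqref{pca} itself. Nie and Wang~\cite{NW} studied SDP relaxations for best rank-one approximation. Bhattiprolu {\it et al.}~\cite{BGGLT} gave approximation bounds and integrality gaps for sum-of-squares relaxations, and gaps for a spectral relaxation. Ghosh~\cite{Gh} recently obtained gaps for linear relaxations. These results do not compare \eqref{nnp} with \eqref{sdr}, and we know of no earlier worst-case lower bound on $\rho^*$ that grows with $n$.

That a penalty becomes exact once it dominates a Lagrange multiplier is classical~\cite{HM}. Here the multiplier is a sum-of-squares certificate. For general constraints such certificates may need enormous coefficients~\cite{OD,RW}, while on well-behaved domains they have polynomial bit size~\cite{RW,GPS}. Our upper bound is a short argument of the latter kind, based on the best rank-one approximation ratio~\cite{Qi}.

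The main work is in the lower bound. It requires a form $u$ of degree $d$ with large coefficients such that $\|y\|^{2d}-u(y)^2$ is a sum of squares. Random forms with $\|u\|_F^2$ of order $n^{d-1}$ are bounded on the sphere~\cite{KT}, but the known lower bounds for low-degree certificates on random forms~\cite{BGL,HKPRSS} place the limit of that approach near $n^{d/2}$. We reach $n^{d-\delta_d}$ by an algebraic construction.

We end this section with some notation. Throughout, $d\ge2$, and $c,C$ denote positive constants that depend only on the degrees involved. We identify a tensor in $\SI^{n^k}$, the space of super-symmetric tensors of order $k$, with its form $f(x)=f(x,\ldots,x)$. We write $\bullet$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Distinct monomials are orthogonal, and $\|fg\|_F\le\|f\|_F\|g\|_F$ because symmetrization is an orthogonal projection. The spectral norm of a matrix is denoted by $\|\cdot\|$.

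Let $U=\SI^{n^d}$, viewed as a subspace of $\RR^{n^d}$. Matrices in $L$ vanish on $U^\perp$, and we regard them as operators on $U$. A {\it Gram matrix} of a form $\G$ of degree $2d$ is a symmetric operator $Q$ on $U$ with
\[
\G(x)=(x^{\otimes d})^\top Q\,x^{\otimes d}\quad\mbox{for all }x .
\]
For instance, $I$ is a Gram matrix of $\|x\|^{2d}$. Since the matrices $\matr(x^{\otimes 2d})$ span $L$, the operator $Q$ is a Gram matrix of $\G$ if and only if $Q-\matr(\G)$ is orthogonal to $L$. A form is a sum of squares if and only if it has a positive semidefinite Gram matrix. We write $f\sos g$ when $g-f$ is a sum of squares. Such relations survive polynomial substitutions, and they can be multiplied when their left-hand sides are sums of squares.

\section{The Exact Penalty Threshold}

Let $\lambda(\F)$ be the optimal value of \eqref{sdr}. The average of $\matr(x^{\otimes2d})$ over the unit sphere is feasible and positive definite on $U$. Hence SDP duality gives
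\[
\lambda(\F)=\min\{\mu\mid \F\sos\mu\|x\|^{2d}\},
\]
and the minimum is attained.

\begin{definition}
The exact penalty threshold of $\F$ is
\[
\rho^*(\F)=\tfrac12\min\bigl\{\|Q\|\ \big|\ Q\succeq0\mbox{ is a Gram matrix of }\lambda(\F)\|x\|^{2d}-\F\bigr\}.
\]
\end{definition}

When $\tr(X)=1$ we have $\|X\|_*=1+2r(X)$. After adding the constant $\rho$ to the objective, the value of \eqref{nnp} becomes
\[
p(\rho)=\sup\{\tr(FX)-2\rho\,r(X)\mid X\in L,\ \tr(X)=1\}.
\]
Clearly $p$ is nonincreasing and $p(\rho)\ge\lambda(\F)$. For $\rho>v(\F)$ the supremum is attained, since the objective of \eqref{nnp} is at most $(v-\rho)\|X\|_*$.

\begin{lemma}\label{dual}
With the convention $\min\emptyset=+\infty$,
\[
p(\rho)=\min\bigl\{\mu\ \big|\ \mu\|x\|^{2d}-\F\mbox{ has a Gram matrix }Q\mbox{ with }0\preceq Q\preceq2\rho I\bigr\}.
\]
In particular, $p(\rho)=\lambda(\F)$ if and only if $\rho\ge\rho^*(\F)$, and $p(\rho)\le v(\F)$ whenever $\rho\ge v(\F)$.
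\end{lemma}

\begin{proof}
We have $-2\rho\,r(X)=\min\{\tr(QX)\mid0\preceq Q\preceq2\rho I\}$. This set of matrices $Q$ is compact and convex, so the minimax theorem~\cite{Si} gives
\[
p(\rho)=\min_{0\preceq Q\preceq2\rho I}\ \sup\{\tr((F+Q)X)\mid X\in L,\ \tr(X)=1\}.
\]
A linear function is bounded above on an affine space only if it is constant there. The inner supremum thus has the finite value $\mu$ exactly when $F+Q-\mu I$ is orthogonal to $L$, that is, when $Q$ is a Gram matrix of $\mu\|x\|^{2d}-\F$. This proves the formula and its first consequence. For the second, take $Q=vI-F$.
\end{proof}

\begin{theorem}\label{upper}
Let $\F\in\SI^{n^{2d}}$.
\begin{enumerate}
\item[(i)] If $\rho>\rho^*(\F)$, then \eqref{nnp} and \eqref{sdr} have the same optimal solutions.
\item[(ii)] If $\rho<\rho^*(\F)$, then \eqref{nnp} has no positive semidefinite optimal solution, and hence no rank-one optimal solution.
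\item[(iii)] $\rho^*(\F)\le n^{d-1}v(\F)\le n^{d-1}\|\F\|_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ attain the minimum defining $\rho^*=\rho^*(\F)$. Every $X\in L$ with $\tr(X)=1$ satisfies
\begin{equation}\label{slack}
\tr(FX)-2\rho\,r(X)=\lambda(\F)-\tr(QX)-2\rho\,r(X)\le\lambda(\F)+2(\rho^*-\rho)\,r(X).
\end{equation}
If $\rho>\rho^*$, optimality in \eqref{nnp} therefore forces $r(X)=0$, which proves (i). If $\rho<\rho^*$, then $p(\rho)>\lambda(\F)$ by Lemma~\ref{dual}, and no $X\succeq0$ reaches this value. A symmetric rank-one matrix of trace one is positive semidefinite, so (ii) follows.

For (iii), let $u\in U$ be a unit eigenvector for the largest eigenvalue of $Q$. For unit vectors $x$,
\[
\|Q\|\,u(x)^2\le\lambda(\F)-\F(x)\le2v(\F).
\]
One of the $n^{d-1}$ vectors obtained by fixing the first $d-1$ indices of $u$ has squared norm at least $n^{1-d}$. By Banach's theorem~\cite{Ba}, the maximum of $|u(x^1,\ldots,x^d)|$ over unit vectors is attained with $x^1=\cdots=x^d$. So $u(x)^2\ge n^{1-d}$ for some unit $x$, and $\|Q\|\le2n^{d-1}v(\F)$.
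\end{proof}

\section{What If the Penalty Is Too Small?}

Two remedies are suggested in \cite[Section~7]{JMZ} for a solution that is not of rank one. One may perturb the data slightly, or one may replace the solution by a nearest rank-one tensor. We show that any tensor with a large threshold and a nonnegative SDP value yields an instance that resists both.

\begin{definition}\label{sepdef}
Let $\bar\rho>v(\F)$. We say that $\F$ separates the two models up to $\bar\rho$ if the following hold.
\begin{enumerate}
\item[(a)] Problem \eqref{sdr} has the unique optimal solution $\matr(e^{\otimes2d})$, for a unit vector $e$.
\item[(b)] For $v(\F)<\rho\le\bar\rho$, every optimal solution $\matr(\X)$ of \eqref{nnp} has $\X\in(e^\perp)^{\otimes2d}$.
\item[(c)] For every tensor in some neighborhood of $\F$, problem \eqref{sdr} has a unique optimal solution, which is of rank one, and \eqref{nnp} has no rank-one optimal solution for any $\rho\le\bar\rho$.
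\end{enumerate}
\end{definition}

In the situation of (b), each factor of a best rank-one approximation of $\X$ is orthogonal to the leading PC $e$.

\begin{proposition}\label{separate}
Suppose $\F_0$ has dimension $n_0$, with $\lambda(\F_0)\ge0$ and $v(\F_0)<\bar\rho<\rho^*(\F_0)$. Then for each $n>n_0$ there is $\F\in\SI^{n^{2d}}$ that separates the two models up to $\bar\rho$, with $v(\F)=v(\F_0)$ and $\|\F\|_F\le\sqrt2\,\|\F_0\|_F$.
\end{proposition}

\begin{proof}
Let $p_0$ be the value function of $\F_0$, and put $\lambda_0=\lambda(\F_0)$. By Lemma~\ref{dual} we can choose $\theta$ with
\[
0\le\lambda_0<\theta<p_0(\bar\rho)\le v(\F_0).
\]
Define $\F(x)=\F_0(x_1,\ldots,x_{n_0})+\theta x_n^{2d}$, and let $e$ be the last coordinate vector. The claims about the norms are immediate. Write $U=U_0\oplus U_1\oplus\RR e^{\otimes d}$, where $U_0$ is spanned by the monomials in $x_1,\ldots,x_{n_0}$, and $U_1$ by the remaining monomials other than $x_n^d$.

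(a) Let $Q_0\succeq0$ be a Gram matrix of $\lambda_0\|x\|^{2d}-\F_0$ in $n_0$ variables. Then
\[
Q=\bigl(Q_0+(\theta-\lambda_0)I\bigr)\oplus\theta I\oplus0
\]
is a positive semidefinite Gram matrix of $\G=\theta\|x\|^{2d}-\F$, with kernel $\RR e^{\otimes d}$. As $\tr(FX)=\theta-\tr(QX)$ on the feasible set, (a) holds and $\lambda(\F)=\theta$.

(b) Put $\mu=p_0(\rho)$, so that $\theta<\mu\le v(\F_0)<2\rho$. Let $Q_\mu$ be the Gram matrix given by Lemma~\ref{dual} for $\F_0$. Then $Q'=Q_\mu\oplus\mu I\oplus(\mu-\theta)$ is a Gram matrix of $\mu\|x\|^{2d}-\F$ with $0\preceq Q'\preceq2\rho I$. Split a feasible $X$ into its positive and negative parts, $X=X_+-X_-$. We obtain
\[
\tr(FX)-2\rho\,r(X)=\mu-\tr(Q'X_+)-\tr\bigl((2\rho I-Q')X_-\bigr)\le\mu .
\]
The value $\mu$ is attained by an optimal solution for $\F_0$, so both traces vanish at any optimal $X$. The kernels of $Q'$ and $2\rho I-Q'$ lie in $U_0$. Hence the range of $X$ lies in $U_0$, which proves (b). Taking $\rho=\bar\rho$, we also see from $\mu>\theta$ that $\rho^*(\F)>\bar\rho$.

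(c) Let $\F_j\to\F$. If $\rho^*(\F_j)\le\bar\rho$ for infinitely many $j$, a subsequence of the corresponding Gram matrices converges. Since $\lambda$ is continuous, the limit shows $\rho^*(\F)\le\bar\rho$, a contradiction. The assertion about \eqref{nnp} now follows from Theorem~\ref{upper}(ii).

The only maximizers of $\F$ on the sphere are $\pm e$. After orthogonal changes of variables tending to the identity, we may therefore assume that $e$ maximizes each $\F_j$. The nonnegative form $\G_j=\F_j(e)\|x\|^{2d}-\F_j$ vanishes at $e$, together with its gradient. So it belongs to the space $E$ spanned by the monomials of degree at least two in $x_1,\ldots,x_{n-1}$. Each such monomial is a product of two monomials from $U_0\oplus U_1$. Thus the linear map from symmetric operators on $U_0\oplus U_1$ to their forms is onto $E$. Since $\G_j\to\G$, the forms $\G_j$ have Gram matrices that annihilate $e^{\otimes d}$ and converge to $Q$. For large $j$ these are positive semidefinite with kernel $\RR e^{\otimes d}$, and the argument of (a) applies.
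\end{proof}

\section{Fourth Order Tensors}

All the comparisons of the two models in~\cite{JMZ} have $d=2$. In this case Theorem~\ref{upper}(iii) is sharp up to a constant factor. Let $m\ge3$ be odd, and write $x=(x^1,x^2,x^3,x^4)\in\RR^{4m}$, with the entries of each block indexed modulo $m$. Consider
\begin{equation}\label{latin}
\T(x)=\sum_{a,b}x^1_a\,x^2_b\,x^3_{a+b}\,x^4_{a-b}.
\end{equation}
Any two of $a,b,a+b,a-b$ determine the other two. Hence for each of the three splittings $\{i,j\},\{k,l\}$ of $\{1,2,3,4\}$ there is a permutation matrix $O_{ij}$ with
\[
\T(x)=(x^k\otimes x^l)^\top O_{ij}(x^i\otimes x^j).
\]
This is the usual way of obtaining a multi-unitary tensor from orthogonal Latin squares~\cite{GALRZ}.

\begin{lemma}\label{latinlemma}
We have $v(\T)=1/12$, $\lambda(\T)=1/16$ and $\rho^*(\T)=m/24$. For $1/12<\rho<m/24$, every optimal solution of \eqref{nnp} for $\T$ satisfies $r(X)\ge1/(4m)$.
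\end{lemma}

\begin{proof}
The forms $\sqrt2\,x^i_ax^j_b$ with $i<j$ are orthonormal in $U$. On their span, $\matr(\T)$ is the direct sum of three blocks $\frac1{12}\left(\begin{smallmatrix}0&O_{ij}^\top\\O_{ij}&0\end{smallmatrix}\right)$, and it vanishes on the orthogonal complement. So $v(\T)=1/12$. Expanding the squares verifies
\[
\frac{\|x\|^4}{16}-\T(x)=\frac16\sum_{\rm splittings}\|O_{ij}(x^i\otimes x^j)-x^k\otimes x^l\|^2+\frac1{48}\sum_{i<j}\bigl(\|x^i\|^2-\|x^j\|^2\bigr)^2 .
\]
The left side vanishes at the unit vector with $x^1_0=\cdots=x^4_0=1/2$, so $\lambda(\T)=1/16$. The two terms on the right give Gram matrices with orthogonal ranges and with norms $1/6$ and $4m/48$. Therefore $\rho^*(\T)\le m/24$.

For the reverse inequality, define $\X\in\SI^{(4m)^4}$ by its inner products with monomials. It takes the value $1$ on each monomial of \eqref{latin} and on each $(x^i_a)^2(x^j_b)^2$ with $i\ne j$, and the value $0$ on all other monomials. Then $\T\bullet\X=m^2$. The nonzero part of $\matr(\X)$ is the direct sum of three positive semidefinite blocks $2\left(\begin{smallmatrix}I&O_{ij}^\top\\O_{ij}&I\end{smallmatrix}\right)$ and one block $(J_4-I_4)\otimes J_m$ indexed by the squares $(x^i_a)^2$. Here $J$ denotes an all-ones matrix. The nonzero eigenvalues of the last block are $3m,-m,-m,-m$. Thus $\matr(\X)$ has trace $12m^2$, and $r(\matr(\X))=3m$. Dividing by the trace, we get
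\[
p(\rho)\ge\frac1{12}-\frac{\rho}{2m}=\frac1{16}+\frac{m/24-\rho}{2m}.
\]
By Lemma~\ref{dual}, $\rho^*(\T)\ge m/24$. Comparing the same inequality with \eqref{slack} gives the bound on $r(X)$.
\end{proof}

\begin{theorem}\label{quartic}
For $d=2$ and $n\ge13$,
\[
\frac n8-1\le\sup_{\F\ne0}\frac{\rho^*(\F)}{v(\F)}\le n .
\]
Moreover, whenever $1<\bar\rho<n/8-1$, some $\F\in\SI^{n^4}$ with $v(\F)=1$ separates the two models up to $\bar\rho$.
\end{theorem}

\begin{proof}
Let $m$ be the largest odd integer with $4m<n$. Then $m\ge3$ and $m/2\ge n/8-1$. The tensor $12\T$ has $v=1$ and $\rho^*=m/2$. Apply Proposition~\ref{separate} with any $\bar\rho\in(1,m/2)$. The resulting tensor has threshold at least $\bar\rho$, by Theorem~\ref{upper}(i). The upper bound is Theorem~\ref{upper}(iii).
\end{proof}

For the tensor $\T$, inequality \eqref{jmz} reads $r(X)\le v/(2(\rho-v))$, while Lemma~\ref{latinlemma} gives $r(X)\ge v/(8\rho^*)$. Letting $\rho$ approach $\rho^*$ and $m$ grow, we see that \eqref{jmz} cannot be improved by a constant factor larger than $4$.

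\section{Large Squares Below a Power of the Norm}

We now construct forms $u$ of degree $d$ with $u^2\sos\|y\|^{2d}$ and with a large Frobenius norm. The basic step is a bilinear map on $\RR^N\times\RR^N$ that has, up to constants, the same total size as the outer product and the same sum-of-squares bound, but has only $N^{3/2}$ components. For a multilinear map, $\|\cdot\|_F^2$ denotes the sum of the squares of all its coefficients.

The proof combines two known facts, both of which we derive below. One is the Fourier transform of an elliptic quadric, familiar from two-weight codes~\cite{CK}. The other is the Fourier self-duality of the squared Pauli coefficients of a vector~\cite{GNW}. Strongly regular graphs with the same lopsided spectrum were used by Goldberg and Shaked-Monderer~\cite{GS} to produce nearly opposite copositive matrices.

\begin{lemma}\label{ovoid}
Let $q\ge2$ be a power of $2$ and let $N=q^2$. There is a bilinear map $B:\RR^N\times\RR^N\to\RR^{q^3-q^2+q}$ with
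\[
\|B(y,z)\|^2\sos(\|y\|^2+\|z\|^2)^2\qquad\mbox{and}\qquad\|B\|_F^2\ge\tfrac34N^2 .
\]
\end{lemma}

\begin{proof}
Let $\psi:\FF_q\to\{1,-1\}$ be a nontrivial additive character, and choose $\kappa\in\FF_q$ such that $\xi^2+\xi+\kappa$ is irreducible. For $\alpha=(a,b)$ and $\beta=(a',b')$ in $\FF_q^2\times\FF_q^2$, put
\[
\varphi(\alpha)=a_1b_1+a_2^2+a_2b_2+\kappa b_2^2,\qquad\omega(\alpha,\beta)=a\cdot b'+a'\cdot b .
\]
In characteristic two we have $\varphi(\alpha+\beta)=\varphi(\alpha)+\varphi(\beta)+\omega(\alpha,\beta)$. Let $K=\{\alpha\mid\varphi(\alpha)=0\}$.

The form $a_2^2+a_2b_2+\kappa b_2^2$ is the norm of $\FF_{q^2}$ over $\FF_q$. It takes the value $0$ once and each other value $q+1$ times. For $\tau\ne0$ it follows that $\sum_\alpha\psi(\tau\varphi(\alpha))=q\cdot(1-(q+1))=-q^2$. Shifting $\alpha$ by $\beta/\tau$ yields
\[
\sum_\alpha\psi\bigl(\tau\varphi(\alpha)+\omega(\alpha,\beta)\bigr)=-q^2\,\psi(\varphi(\beta)/\tau).
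\]
For $\tau=0$ the sum on the left is $q^4\,1_{\beta=0}$. Averaging over $\tau\in\FF_q$, we obtain
\begin{equation}\label{fourier}
\sum_{\alpha\in K}\psi(\omega(\alpha,\beta))=q^3\,1_{\beta=0}-q^2\,1_{\beta\in K}+q .
\end{equation}
In particular, $|K|=q^3-q^2+q$.

Index the coordinates of $\RR^N$ by $\xi\in\FF_q^2$, and define signed permutation matrices by $(W_\alpha y)_\xi=\psi(b\cdot\xi)\,y_{\xi+a}$. Direct calculation shows
\[
\tr(W_\alpha^\top W_\beta)=N\,1_{\alpha=\beta},\qquad W_\alpha W_\beta W_\alpha^\top=\psi(\omega(\alpha,\beta))\,W_\beta .
\]
So these $N^2$ matrices form an orthogonal basis. With $f_\beta(z)=z^\top W_\beta z$, we have $zz^\top=N^{-1}\sum_\beta f_\beta(z)W_\beta$, and hence
\begin{equation}\label{fierz}
(y^\top W_\alpha z)^2=y^\top W_\alpha zz^\top W_\alpha^\top y=\frac1N\sum_\beta\psi(\omega(\alpha,\beta))\,f_\beta(y)f_\beta(z).
\end{equation}
Sum \eqref{fierz} over $\alpha\in K$, and use \eqref{fourier} together with the case $\alpha=0$ of \eqref{fierz}. The result is
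\begin{equation}\label{key}
\sum_{\alpha\in K}(y^\top W_\alpha z)^2+\sum_{\alpha\in K}f_\alpha(y)f_\alpha(z)=q\|y\|^2\|z\|^2+q(y^\top z)^2 .
\end{equation}
Setting $z=y$ gives $\sum_{\alpha\in K}f_\alpha(y)^2=q\|y\|^4$.

Define $B(y,z)=q^{-1/2}(y^\top W_\alpha z)_{\alpha\in K}$. Completing the square in \eqref{key}, we find
\[
\|B(y,z)\|^2+\frac1{2q}\sum_{\alpha\in K}\bigl(f_\alpha(y)+f_\alpha(z)\bigr)^2=\frac12(\|y\|^2+\|z\|^2)^2+(y^\top z)^2 .
\]
By Lagrange's identity, $(y^\top z)^2\sos\|y\|^2\|z\|^2\sos\frac14(\|y\|^2+\|z\|^2)^2$. This proves the first claim. Finally, $\|B\|_F^2=|K|N/q=N(q^2-q+1)\ge\frac34N^2$.
\end{proof}

The minus sign in \eqref{fourier}, which comes from the quadric being elliptic, is what places both sums of \eqref{key} on the same side.

Next we iterate $B$ along a binary tree. If $k=\sum_{j\in J}2^j$ is the binary expansion of $k\ge1$, put $h(k)=\sum_{j\in J}(3/2)^j$. Define
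\begin{equation}\label{delta}
\delta_d=\max\bigl\{h(\lfloor d/2\rfloor),\,h(\lceil d/2\rceil)\bigr\}.
\end{equation}
We have $h(k)\le k$, and summing a geometric series gives $h(k)<3k^{\log_2(3/2)}$. Hence $\delta_d\le\lceil d/2\rceil$ and $\delta_d<3d^{0.585}$.

\begin{lemma}\label{tree}
For all $k,m\ge1$ there is a $k$-linear map $P_k:(\RR^m)^k\to\RR^{D}$ such that, with $y=(y^1,\ldots,y^k)$,
\[
\|P_k(y)\|^2\sos\|y\|^{2k},\qquad\|P_k\|_F^2\ge c\,m^k,\qquad D\le C\,m^{h(k)} .
\]
\end{lemma}

\begin{proof}
Let $P_1$ be the identity. Suppose $k$ is a power of two and $P_k$ has been constructed. Choose $N=q^2$ as in Lemma~\ref{ovoid} with $D\le N\le4D$, and regard $\RR^D$ as a subspace of $\RR^N$. For orthogonal matrices $O,O'$ and two separate groups of variables $y,z$, set
\[
P_{2k}(y,z)=B\bigl(OP_k(y),\,O'P_k(z)\bigr).
\]
This map has at most $8D^{3/2}$ components, and
\[
\|P_{2k}\|^2\sos\bigl(\|P_k(y)\|^2+\|P_k(z)\|^2\bigr)^2\sos\bigl(\|y\|^{2k}+\|z\|^{2k}\bigr)^2\sos(\|y\|^2+\|z\|^2)^{2k}.
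\]
If $O,O'$ are independent and uniformly distributed, the mean of $\|B(Oa,O'b)\|^2$ is $\|a\|^2\|b\|^2\|B\|_F^2/N^2$ for any vectors $a,b$. Summing over all pairs of coefficient vectors of $P_k$ shows that some choice of $O,O'$ gives $\|P_{2k}\|_F^2\ge\frac34\|P_k\|_F^4$. This proves the lemma for powers of two.

For general $k$, take the outer product of the maps $P_{2^j}$, $j\in J$, in separate groups of variables. The numbers of components, the Frobenius norms and the sum-of-squares bounds all multiply.
\end{proof}

\begin{proposition}\label{square}
For every $m\ge1$ there is a form $u$ of degree $d$ in $dm$ variables, with only square-free monomials, such that
\[
u(y)^2\sos\|y\|^{2d}\qquad\mbox{and}\qquad\|u\|_F^2\ge c\,m^{d-\delta_d}.
\]
\end{proposition}

\begin{proof}
Let $k=\lfloor d/2\rfloor$ and $l=\lceil d/2\rceil$. Regard both $P_k$ and $P_l$ as maps into $\RR^D$ with $D\le Cm^{\delta_d}$. For $y=(y',y'')$ and an orthogonal matrix $O$, put $u(y)=P_k(y')^\top OP_l(y'')$. Lagrange's identity gives
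\[
u^2\sos\|P_k(y')\|^2\,\|P_l(y'')\|^2\sos\|y\|^{2d}.
\]
The form $u$ is multilinear, so $d!\,\|u\|_F^2$ is the sum of the squares of its coefficients. For a uniformly distributed $O$, this sum has mean $\|P_k\|_F^2\|P_l\|_F^2/D$. Any $O$ that reaches the mean will do.
\end{proof}

\section{The Lower Bound for General Even Order}

It remains to force the square $u^2$ into every optimal certificate of a tensor with small norm. Taking $\F=-u^2$ would not help, since this tensor is itself large. We use three auxiliary variables. Two of them force $u$ to appear, by a comparison of extreme terms as in the Newton polytope method~\cite{Re}. The third allows $\F$ to contain $\|y\|^2$ only to the first power, which keeps its norm small.

\begin{proposition}\label{force}
Let $u$ be a form of degree $d$ in $y\in\RR^\ell$, with only square-free monomials, such that $u^2\sos\|y\|^{2d}$. Then there is a form $\F$ of degree $2d$ in $\ell+3$ variables with
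\[
\lambda(\F)=1,\qquad\|\F\|_F\le C\sqrt\ell,\qquad\rho^*(\F)\ge\tfrac12\|u\|_F^2 .
\]
\end{proposition}

\begin{proof}
Write $x=(y,s,t,w)$ with scalars $s,t,w$, and put
\[
Y=\|y\|^2,\qquad A=s^2+t^2+w^2,\qquad g(Z)=(A+Z)^d-Z^d,\qquad\varepsilon=\frac1{1+\|u\|_F}.
\]
With $g'$ denoting the derivative in $Z$, define
\begin{equation}\label{gadget}
\F=g(s^2)+g'(s^2)\,(Y-s^2)+2\varepsilon\,wt^{d-1}u(y)-\varepsilon^2w^2t^{2d-2}.
\end{equation}
Here $g(s^2)$ and $g'(s^2)$ are forms in $s,t,w$ that depend only on $d$. Since $\|Y\|_F=\sqrt\ell$, $\varepsilon\le1$ and $\varepsilon\|u\|_F\le1$, we have $\|\F\|_F\le C\sqrt\ell$.

Taylor expansion of each power in $g$ gives $g(Y)-g(s^2)-g'(s^2)(Y-s^2)=(Y-s^2)^2R$, where
\[
R=\sum_{j=2}^{d-1}\binom dj A^{d-j}\sum_{i=0}^{j-2}(i+1)\,s^{2i}\,Y^{j-2-i}
\]
is a sum of squares (an empty one if $d=2$). As $\|x\|^{2d}=g(Y)+Y^d$, it follows that
\begin{equation}\label{certificate}
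\G:=\|x\|^{2d}-\F=(Y-s^2)^2R+(Y^d-u^2)+(\varepsilon wt^{d-1}-u)^2 .
\end{equation}
Thus $\G$ is a sum of squares. It vanishes at $(0,0,0,1)$, so $\lambda(\F)=1$.

Let $Q\succeq0$ be any Gram matrix of $\G$. Write $Q=\sum_if_if_i^\top$ with $f_i\in U$, so that $\G=\sum_if_i(x)^2$. Let $c_i$ be the coefficient of the monomial $wt^{d-1}$ in $f_i$. Fix a real point $(y,s)$ with $s^2=\|y\|^2$. As polynomials in $t$ and $w$,
\begin{equation}\label{oncone}
\sum_if_i(y,s,t,w)^2=Y^d-2\varepsilon\,wt^{d-1}u(y)+\varepsilon^2w^2t^{2d-2}.
\end{equation}
The terms of highest degree in $w$ cannot cancel in a sum of real squares. Hence $f_i(y,s,t,w)=a_i(t)+w\,b_i(t)$, with $\deg b_i\le d-1$ and $\sum_ib_i(t)^2=\varepsilon^2t^{2d-2}$. The terms of lowest degree in $t$ cannot cancel either, so each $b_i$ is a multiple of $t^{d-1}$. Because $f_i$ is homogeneous of degree $d$, the multiplier is $c_i$, whatever the point $(y,s)$. Comparing the coefficients of $w^2$ and $w$ in \eqref{oncone} gives
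\[
\sum_ic_i^2=\varepsilon^2,\qquad\sum_ic_i\,a_i(t)=-\varepsilon\,u(y).
\]
Put $f=-\varepsilon^{-1}\sum_ic_if_i$. The first equation implies $\|f\|_F^2\le\|Q\|$. The second shows that $f(y,s,0,0)=u(y)$ whenever $s^2=\|y\|^2$.

Expand $f(y,s,0,0)=\sum_js^j\phi_j(y)$ and average over $s=\pm\|y\|$. We obtain the polynomial identity
\[
u=\phi_0+\|y\|^2\phi_2+\|y\|^4\phi_4+\cdots .
\]
Every monomial in a multiple of $\|y\|^2$ is divisible by a square, and so is orthogonal to $u$. Therefore
\[
\|u\|_F^2=u\bullet\phi_0\le\|u\|_F\|\phi_0\|_F\le\|u\|_F\|f\|_F .
\]
We conclude that $\|Q\|\ge\|u\|_F^2$.
\end{proof}

Putting the three constructions together gives our main result, which completes the proof of \eqref{summary}.

\begin{theorem}\label{main}
Fix $d\ge2$, and let $\delta_d$ be as in \eqref{delta}. There is $c_d>0$ such that, for all sufficiently large $n$, some $\F\in\SI^{n^{2d}}$ with $\|\F\|_F=1$ separates the two models up to
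\[
\bar\rho=c_d\,n^{d-\delta_d-1/2}
\]
in the sense of Definition~\ref{sepdef}. In particular, $\rho^*(\F)\ge\bar\rho$.
\end{theorem}

\begin{proof}
Take $m=\lfloor(n-4)/d\rfloor$. Propositions~\ref{square} and~\ref{force} give a tensor $\F_0$ of dimension $dm+3<n$ with
\[
\lambda(\F_0)=1,\qquad v(\F_0)\le\|\F_0\|_F\le C\sqrt n,\qquad\rho^*(\F_0)\ge c\,n^{d-\delta_d}.
\]
Since $d-\delta_d\ge\lfloor d/2\rfloor\ge1$, we have $\rho^*(\F_0)/2>v(\F_0)$ for large $n$. Proposition~\ref{separate} then gives a tensor of dimension $n$ and norm at most $\sqrt2\,C\sqrt n$ that separates the two models up to $\rho^*(\F_0)/2$. Dividing the tensor and the parameter by this norm does not change the optimal solutions, and proves the first statement. The second follows from Theorem~\ref{upper}(i).
\end{proof}

\section{Extensions}

The remaining gap in \eqref{summary} is tied to a classical question. Let $H(N)$ be the least $D$ for which there is a real bilinear map $B:\RR^N\times\RR^N\to\RR^D$ with $\|B(y,z)\|=\|y\|\,\|z\|$. Determining its growth is Hurwitz's problem on sums of squares. See Hrube\v s, Wigderson and Yehudayoff~\cite{HWY} for background, and Hrube\v s~\cite{Hr} for a subquadratic construction with complex coefficients. We know of no lower bound of the form $N^{1+\eta}$ with $\eta>0$. Lemma~\ref{ovoid} avoids the problem by asking only for an inequality, but exact real formulas can be used in its place.

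\begin{proposition}
Suppose $H(N)=O(N^\gamma)$ for some $\gamma\ge1$. Then for fixed $d\ge2$ and dimensions $n=dm+3$,
\[
\sup_{\F\ne0}\frac{\rho^*(\F)}{\|\F\|_F}=\Omega\bigl(n^{\,d-1/2-\gamma^{\lceil d/2\rceil-1}}\bigr).
\]
\end{proposition}

\begin{proof}
Let $P_1$ be the identity on $\RR^m$, and let $P_{k+1}=B(P_k,y^{k+1})$, padding the arguments with zeros to a common dimension. Then $P_k$ has $O(m^{\gamma^{k-1}})$ components, $\|P_k\|_F^2=m^k$, and $\|P_k(y)\|^2=\prod_i\|y^i\|^2\sos\|y\|^{2k}$. Use these maps in the proof of Proposition~\ref{square}, and apply Proposition~\ref{force}.
\end{proof}

Consequently, an upper bound $\rho^*(\F)=O(n^{d-3/2-\eta})\|\F\|_F$ with $\eta>0$, for even one value of $d$, would rule out $H(N)=N^{1+o(1)}$.

\section{Conclusions}

The nuclear norm penalty model for tensor PCA agrees with the SDP relaxation from a finite parameter onwards. In the worst case this parameter is $\Theta(n)$ times the spectral norm of the matricization for fourth order tensors. For order $2d$, its exponent in $n$ lies between $d-O(d^{0.585})$ and $d-1$, whether the data are measured by that norm or by the Frobenius norm. Below the threshold, the penalty model can miss the leading PC entirely on instances that the SDP relaxation solves. The exact exponent for $d\ge3$ remains open. For general $d$ we have also not estimated the error in the objective value below the threshold, or the size of the neighborhood in Definition~\ref{sepdef}; both may be very small.

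\end{document}
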